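# STATIONARY NASH EQUILIBRIA FOR CONSTRAINED AND UNCONSTRAINED PIECEWISE DETERMINISTIC GAMES UNDER A BRACKET CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player nonzero-sum discounted games for piecewise deterministic Markov processes in which the players control the jump intensities but not the flow. Jumps are either drawn from dominated kernels or given by smooth deterministic maps, so the transitions of the game need not be dominated by any measure. We show that the flow can take the place of domination. The main hypothesis is that the vector field and its pullback by each jump map satisfy Hörmander's bracket condition. We also assume that distinct jump maps are controlled through separate actions with additive costs, and that the associated one-shot games have unique equilibria with Lipschitz dependence on the continuation values. Finally, each flow line must reach the boundary, be eventually controlled by one player, or eventually have a large enough jump intensity. For bounded Borel costs and intensities, and under a nonexplosion condition, we prove that some nonrandomized stationary profile is an exact Nash equilibrium from every initial state, in any dimension. If these hypotheses hold for the Lagrangian costs and a uniform Slater condition is satisfied, the game with discounted constraints also has a nonrandomized stationary equilibrium. An example shows that without the bracket condition even stationary $\varepsilon$-equilibria may fail to exist.

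**Key words.** piecewise deterministic Markov process, nonzero-sum game, Markov perfect equilibrium, constrained game, Hörmander's condition, discounted cost

**AMS subject classifications.** Primary, 91A15; Secondary, 60J25, 90C40

## 1. Introduction

A piecewise deterministic Markov process (PDMP), in the sense of Davis [10], follows the flow of a vector field $b$ and jumps either at a state-dependent rate or on reaching the boundary of its state space. Costa, Dufour, and Piunovskiy [9] treated the discounted problem of one controller who acts on the jumps but not on the flow. They solved the Bellman–Hamilton–Jacobi (BHJ) equation among functions that are absolutely continuous along the flow, and they obtained optimal stationary strategies with and without constraints. Zero-sum games for PDMPs were studied in [8].

This paper asks whether stationary solutions still exist when several controllers have different objectives. The optimality equation is then a system whose operator is in general neither monotone nor contracting. A fixed point argument needs compactness, and the equation supplies regularity in only one direction out of $d$.

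For unconstrained stochastic games on general state spaces, compactness usually comes from assuming that all transition probabilities are dominated by one measure. This underlies the correlated equilibria of [20] and the stationary equilibria of [14, 15]. Continuous-time games with finitely many states, as in [12], satisfy it trivially. With deterministic transitions, Levy [16] showed that stationary equilibria may fail to exist. Some further structure is needed even under domination [18], or in continuous time with a finite horizon [17].

Many standard PDMPs have deterministic jumps: a mode is switched, a velocity is changed, or a stock is halved. Starting from a given state, the next post-jump location then lies on finitely many curves. For $d\ge2$ these laws typically have no common dominating measure, so reducing the game to discrete time does not bring it within the results above.

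Our main result, Theorem 5.5, replaces domination by a geometric condition: for each jump map $\psi$, the fields $b$ and $\psi^*b$ are bracket generating. It gives an exact equilibrium in nonrandomized stationary strategies, valid from every initial state and against all history-dependent deviations. Besides boundedness and nonexplosion, it has three further requirements.

- Distinct jump maps are controlled through separate actions with additive costs. This is no restriction if there is only one jump map.
- The one-shot games have unique equilibria with Lipschitz dependence, as happens for additive efforts with strongly convex costs.
- Each flow line reaches the boundary, is eventually controlled by one player, or eventually has a large enough jump intensity.

In the first two cases of the last requirement, the discount rate and the strength of the interaction are arbitrary. Dominated jumps, including resets to a point, may also be present. Jumps from the boundary are dominated and uncontrolled. We know of no earlier general existence theorem for exact stationary equilibria of nonzero-sum games with deterministic jumps in dimension $d\ge 2$. Corollary 5.6 gives $\varepsilon$-equilibria for additive games with finitely many actions. Example 7.2 shows that the bracket condition cannot be dropped, and that an arbitrarily slow drift can restore existence.

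The idea of the proof is the following. A value function $V$ is Lipschitz along $b$, so every polynomial in $V\circ\psi$ is Lipschitz along $\psi^*b$. Averaging such functions along $b$ is a compact operation. Hence, along a subsequence, the oscillations of post-jump values have a limiting distribution on almost every flow line. This makes the nonlinear solution operator compact. A second use of the brackets removes the exceptional null set after $d+1$ iterations.

These ingredients have precedents. The smoothing of linear averages under bracket conditions, and its proof by iterating an operator with its adjoint, are found in [7]. Brackets yield densities for randomly switched flows in [3, 5]. The closest nonlinear arguments are those of [6, 2], where integration along two nonparallel directions gives compactness for stationary discrete Boltzmann equations in the plane. We prove all the facts of this kind that we need.

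For constrained games, stationary equilibria were obtained for finite models in [1]. General state spaces, with additive costs and transitions, were treated by Dufour and Prieto-Rumeau [13], again under domination. Theorem 6.1 covers the present undominated models, under a uniform Slater condition and the above hypotheses for the Lagrangian costs.

Section 2 defines the game, and section 3 states the problems and the assumptions. Section 4 contains the geometric results. The unconstrained and constrained games are treated in sections 5 and 6, and section 7 gives two examples.

## 2. The piecewise deterministic game

This section introduces the model and the strategies. We write $|\cdot|$ for the maximum norm and $I_Z$ for the indicator of $Z$. For a kernel $Q$ we write $QW(x)=\int W(y)Q(dy|x)$. All data and strategies are Borel measurable. Unless another measure is named, "null" and "almost every" refer to Lebesgue measure.

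### 2.1. Parameters of the model

There are $N$ players, indexed by $k$, and $m$ jump *channels*, indexed by $j$.

- The state space $\mathbf X$ is an open subset of $\mathbb R^d\times E$, where $E$ is a finite set of modes. Smoothness and Lebesgue measure are understood mode by mode.
- The flow $\phi$ is generated by a Lipschitz vector field $b$ on $\mathbb R^d\times E$ that is $C^\infty$ on $\mathbf X$. We put $t^*(x)=\inf\{t>0:\phi(x,t)\notin\mathbf X\}$.
- Channel $j$ has a *jump map* $\psi_j:O_j\to\mathbf X$. It is a $C^\infty$ local diffeomorphism on an open, possibly empty, set $O_j\subset\mathbf X$. We set $Q_{j0}W(x)=W(\psi_j(x))$ on $O_j$ and $Q_{j0}W(x)=0$ elsewhere.
- Channel $j$ also has stochastic kernels $Q_{j1},\dots,Q_{j\ell}$ on $\mathbf X$ given $\mathbf X$, where $\ell\ge0$. Jumps from the boundary follow a stochastic kernel $Q$ on $\mathbf X$ given $\partial\mathbf X$. All measures $Q_{jr}(\cdot|x)$ with $r\ge1$ and $Q(\cdot|z)$ are absolutely continuous with respect to one probability measure $\nu$. This measure is arbitrary and may have atoms.
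- In channel $j$, player $k$ chooses $a_j^k$ in a nonempty subset $\mathbf A_j^k(x)$ of a Borel space. The graph of $\mathbf A_j^k$ is Borel and contains the graph of a Borel map. We write $a_j=(a_j^k)_k$, $a^k=(a_j^k)_j$, and $a=(a_j)_j$.
- Jumps of type $(j,r)$ occur with intensity $\lambda_{jr}(x,a_j)\ge0$, where $\lambda_{j0}=0$ outside $O_j$.

The total intensity and the jump generator are

$$
\lambda(x,a)=\sum_{j=1}^m\sum_{r=0}^{\ell}\lambda_{jr}(x,a_j),\qquad
qW(x,a)=\sum_{j=1}^m\sum_{r=0}^{\ell}\lambda_{jr}(x,a_j)\big[Q_{jr}W(x)-W(x)\big].
$$

Let $\mathbb A$ be the set of bounded Borel functions $W$ on $\mathbf X\cup\partial\mathbf X$ for which there is a bounded Borel function $\mathcal XW$ with

$$
W(\phi(x,t))=W(x)+\int_0^t\mathcal XW(\phi(x,s))\,ds
$$

for all $x\in\mathbf X$ and all finite $t\in[0,t^*(x)]$.

### 2.2. Admissible strategies and the controlled process

Let $h_n$ denote the initial state together with the first $n$ sojourn times and post-jump states, the last state being $x_n$. An *admissible strategy* $u^k$ of player $k$ is a sequence of stochastic kernels $\pi_n^k(da^k|h_n,t)$ concentrated on $\prod_j\mathbf A_j^k(\phi(x_n,t))$ for $t<t^*(x_n)$. It is *stationary* if these kernels are given by one kernel evaluated at the current state $\phi(x_n,t)$. It is *nonrandomized* if they are Dirac measures.

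For a profile $u=(u^1,\dots,u^N)$, the product kernels form a control strategy in the sense of [9, section 2.3]. That construction yields a probability $\mathbb P_x^u$, a state process $\xi_t$, jump times $T_n$, and a predictable action kernel $\pi(da|t)$. For a bounded running cost $C$ and a bounded boundary cost $g$, put

$$
\mathcal J(u,x;C,g)=\mathbb E_x^u\Big[\int_0^\infty\! e^{-\alpha t}\!\int C(\xi_t,a)\,\pi(da|t)\,dt+\sum_{n\ge1}e^{-\alpha T_n}I_{\partial\mathbf X}(\xi_{T_n-})\,g(\xi_{T_n-})\Big],
$$

where $\alpha>0$ is the discount rate.

## 3. Equilibrium problems and assumptions

### 3.1. Formulation of the problems

Player $k$ has an objective, indexed by $i=0$, and $p\ge0$ constraints, indexed by $i=1,\dots,p$. The corresponding criteria are

$$
\mathcal V_i^k(u,x)=\mathcal J(u,x;C_i^k,g_i^k),\qquad C_i^k(x,a)=\sum_{j=1}^m c_{ij}^k(x,a_j).
$$

We write $(w^k,u^{-k})$ for the profile $u$ with $u^k$ replaced by $w^k$.

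**Definition 3.1.** Let $p=0$ and $\varepsilon\ge0$. A stationary profile $u$ is a *Markov perfect $\varepsilon$-equilibrium* if

$$
\mathcal V_0^k(u,x)\le\mathcal V_0^k((w^k,u^{-k}),x)+\varepsilon
$$

for every $x\in\mathbf X$, every $k$, and every admissible $w^k$. For $\varepsilon=0$ it is a *Markov perfect equilibrium*.

**Definition 3.2.** Fix $x_0\in\mathbf X$ and bounds $B_i^k$. A profile $u$ is *feasible for player $k$* if $\mathcal V_i^k(u,x_0)\le B_i^k$ for $1\le i\le p$. It is a *constrained Nash equilibrium* if it is feasible for every player and

$$
\mathcal V_0^k(u,x_0)\le\mathcal V_0^k((w^k,u^{-k}),x_0)
$$

whenever $(w^k,u^{-k})$ is feasible for player $k$.

### 3.2. Assumptions

Two smooth vector fields are *bracket generating* on an open set if they and their iterated Lie brackets span $\mathbb R^d$ at each of its points. On $O_j$ define

$$
b_j(x)=\psi_j^*b(x)=D\psi_j(x)^{-1}\,b(\psi_j(x)).
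$$

**Assumption A.**

- (A1) The costs $c_{ij}^k$ and $g_i^k$ are bounded, and $\lambda\le K$ for some constant $K$.
- (A2) There are $\varepsilon_1>0$ and $\varepsilon_2<1$ such that $Q(\{t^*>\varepsilon_1\}|z)\ge1-\varepsilon_2$ for all $z\in\partial\mathbf X$.
- (A3) For every $j$, the fields $b$ and $b_j$ are bracket generating on $O_j$.

We use two consequences of (A1) and (A2) from [9, Lemmas 4.1 and 4.2], whose proofs are unaffected by the finite set of modes. First, the process is nonexplosive and

$$
M_0:=\sup_{u,x}\mathcal J(u,x;1,1)\in[1/\alpha,\infty[.
$$

Second, for every profile $u$, every $x\in\mathbf X$, and every $W\in\mathbb A$, Dynkin's formula holds:

$$
W(x)=\mathcal J\big(u,x;\ \alpha W-\mathcal XW-qW,\ W-QW\big).\tag{1}
$$

The next assumption is needed only when $p\ge1$.

**Assumption S.** There is $\sigma>0$ such that, for every $k$ and every nonrandomized stationary $u^{-k}$, some admissible $w^k$ satisfies $\mathcal V_i^k((w^k,u^{-k}),x_0)\le B_i^k-\sigma$ for $1\le i\le p$.

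Let $K_0$ bound all $|C_0^k|$ and $|g_0^k|$. The Lagrange multipliers $\theta=(\theta_i^k)$ will range over

$$
\Theta=[0,\bar\theta]^{Np},\qquad\bar\theta=1+2K_0M_0/\sigma .
$$

Put $N'=N(1+p)$. Let $c_j^\theta(x,a_j)\in\mathbb R^{N'}$ be the vector whose $k$th component, for $k\le N$, is $c_{0j}^k+\sum_{i\ge1}\theta_i^kc_{ij}^k$, and whose other $Np$ components are the constraint costs $c_{ij}^k$. Define $g^\theta$ in the same way, and put $C^\theta=\sum_jc_j^\theta$. Components of vectors in $\mathbb R^{N'}$ carry a superscript $\kappa$. When $p=0$, the set $\Theta$ is a single point and $N'=N$.

Let $K_1>0$ bound $|C^\theta|$ and $|g^\theta|$ for all $\theta\in\Theta$, and set

$$
M=K_1(M_0+1),\qquad\mathbf V=[-M,M]^{N'}.
$$

For $D=(D_0,\dots,D_\ell)$ with $D_r\in\mathbb R^{N'}$ and $|D|\le2M$, consider

$$
c_j^\theta(x,a_j)+\sum_{r=0}^{\ell}\lambda_{jr}(x,a_j)D_r.\tag{2}
$$

The *one-shot game of channel $j$* is the $N$-player game in which player $k$ chooses $a_j^k\in\mathbf A_j^k(x)$ to minimize the $k$th component of (2).

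**Assumption B.**

- (B1) Each one-shot game has exactly one pure Nash equilibrium $e_j(x,\theta,D)$, and $e_j$ is Borel.
- (B2) The functions $c_j^\theta(x,e_j(x,\theta,D))$ and $(\lambda_{jr}(x,e_j(x,\theta,D)))_r$ are continuous in $(\theta,D)$. They are Lipschitz in $D$ with a constant $L$ independent of $(j,x,\theta)$, where the intensities are measured in the $\ell^1$ norm.

We denote by $h_j(x,\theta,D)$ the value of (2) at $a_j=e_j(x,\theta,D)$.

**Assumption C.** For every $x\in\mathbf X$, at least one of the following holds.

- (C1) $t^*(x)<\infty$.
- (C2) $t^*(x)=\infty$, and there is a player $k$ such that, for all large $t$, every other player has a single action at $\phi(x,t)$.
- (C3) $t^*(x)=\infty$, and $\alpha+\liminf_{t\to\infty}\inf_a\lambda(\phi(x,t),a)>mL(1+2M)$.

*Remark 3.3.* Assumption B holds, whatever the values of $M$ and $\bar\theta$, in the following situation.

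- The sets $\mathbf A_j^k(x)$ are compact convex subsets of a fixed Euclidean ball.
- The intensities are affine in $a_j$ with bounded coefficients.
- Each $c_{ij}^k$ is the sum of a function of $(x,a_j^k)$ and a function of $(x,a_j^{-k})$, both Lipschitz in the actions uniformly in $x$. The first is convex in $a_j^k$ for $i\ge1$ and uniformly strongly convex for $i=0$.

Indeed, each player then has a strictly dominant action, which minimizes a strongly convex function. It is Borel by measurable selection. It is Lipschitz in $(\theta,D)$, because two $\gamma$-strongly convex functions whose difference is $\delta$-Lipschitz have minimizers at distance at most $\delta/\gamma$.

*Remark 3.4.* Suppose that $\psi_j$ only changes the mode. Then (A3) says that the vector fields of the two modes are bracket generating, which is a generic property of pairs of vector fields [19]. It holds for nowhere parallel fields in the plane. It also holds for the fields $Ay+v$ and $Ay+v'$ in $\mathbb R^d$ if the pair $(A,v-v')$ is controllable, since their Lie algebra contains every constant field $A^n(v-v')$.

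## 4. Preliminary results

We draw two conclusions from (A3). Lemma 4.2 shows that null sets disappear after finitely many rounds of flowing and jumping. Proposition 4.3 is the averaging result that gives compactness.

Submanifolds are embedded and $C^\infty$. They carry their surface measure, which is counting measure in dimension zero. For hypersurfaces, the first lemma goes back to Derridj [11].

**Lemma 4.1.** *Let $f$ and $g$ be bracket generating on an open set $O$, and let $S\subset O$ be a submanifold of dimension $\rho<d$. The set $Z$ of points at which both $f$ and $g$ are tangent to $S$ is null in $S$.*

*Proof.* Work in a chart in which $S=\{x_{\rho+1}=\dots=x_d=0\}$. Let $f_1,f_2$ be smooth fields tangent to $S$ at almost every point of $Z$. For $i>\rho$, the components $f_1^i$ and $f_2^i$ vanish almost everywhere on $Z$. Their derivatives along $S$ therefore vanish at every density point of $Z$. Thus, at almost every point of $Z$,

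$$
[f_1,f_2]^i=\sum_{l\le\rho}\big(f_1^l\,\partial_lf_2^i-f_2^l\,\partial_lf_1^i\big)=0\qquad(i>\rho).
$$

For $\rho=0$ the sum is empty and the conclusion is the same. By induction, all the countably many iterated brackets of $f$ and $g$ are tangent to $S$ at almost every point of $Z$. Since they span $\mathbb R^d$ at every point, $Z$ is null. $\square$

Call a Borel set *$\rho$-thin* if it meets every $\rho$-dimensional submanifold $S$ in a null subset of $S$. Thus $d$-thin means null and $0$-thin means empty. Finite unions and preimages under local diffeomorphisms preserve $\rho$-thinness.

Let $f$ be a smooth field on an open set $\Omega$, with maximal local flow $f_t$ in $\Omega$. The *shadow* of a Borel set $Z\subset\Omega$ is the Borel set

$$
\operatorname{Sh}_f(Z)=\big\{x\in\Omega:\ \{t\in\mathbb R: f_t(x)\text{ is defined and lies in }Z\}\text{ has positive measure}\big\}.
$$

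It is a union of orbits, so $\operatorname{Sh}_f\circ\operatorname{Sh}_f=\operatorname{Sh}_f$. Regarding $b$ as a field on $\mathbf X$, define

$$
\mathcal T(Z)=\bigcup_{j=1}^m\operatorname{Sh}_b\big(\psi_j^{-1}(Z)\big).
$$

**Lemma 4.2.**

(a) *If $Z$ is $\rho$-thin, then so is $\operatorname{Sh}_f(Z)$.*

(b) *Let $f$ and $g$ be smooth fields on $\Omega$ and $\Omega'$. Let $\psi:O\to\Omega'$ be a local diffeomorphism on an open set $O\subset\Omega$ on which $f$ and $\psi^*g$ are bracket generating. If $\rho<d$ and $Z\subset\Omega'$ is $(\rho+1)$-thin, then $\operatorname{Sh}_f(\psi^{-1}(\operatorname{Sh}_gZ))$ is $\rho$-thin.*

(c) *Under* (A3), *if $Z\subset\mathbf X$ is a Borel null set, then $\mathcal T(Z)$ is null and $\mathcal T^{d+1}(Z)=\emptyset$.*

*Proof.* (a) Let $S$ have dimension $\rho$. For each $t$, the map $f_t$ is a diffeomorphism on its open domain, so $\{x\in S:f_t(x)\in Z\}$ is null in $S$. Fubini's theorem gives the claim.

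(b) We first prove the following fact for any smooth field $f$.

> $(*)$ If $Y$ is $(\rho+1)$-thin and $S$ has dimension $\rho$, then $f$ is tangent to $S$ at almost every point of $S\cap\operatorname{Sh}_f(Y)$.

Let $S'$ be the relatively open part of $S$ on which $f$ is not tangent. Since the flow preserves $f$, the map $(x,t)\mapsto f_t(x)$ is an immersion on its domain in $S'\times\mathbb R$. It is locally a diffeomorphism onto a submanifold of dimension $\rho+1$. Hence the preimage of $Y$ is null, and Fubini's theorem gives $(*)$.

Now put $Y=\psi^{-1}(\operatorname{Sh}_gZ)$, which is $(\rho+1)$-thin by (a). Let $S\subset\Omega$ have dimension $\rho$, and let $S_0$ be the set of points at which $f$ is tangent to $S$. By $(*)$, it suffices to show that $S_0\cap\operatorname{Sh}_f(Y)$ is null in $S$.

Fix $t$ and consider the submanifold $S^t=f_t(S)\cap O$. The field $f$ is tangent to $S^t$ on $f_t(S_0)\cap O$. Cover $S^t$ by countably many pieces on which $\psi$ is an embedding, and apply $(*)$ to $g$, $Z$, and the images of these pieces. This shows that $\psi^*g$ is tangent to $S^t$ at almost every point of $S^t\cap Y$. By Lemma 4.1, $f_t(S_0)\cap Y$ is null in $S^t$. Since $t$ was arbitrary, Fubini's theorem completes the proof.

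(c) The set $\mathcal T(Z)$ is null by (a). Every set $Y$ in the range of $\mathcal T$ satisfies $Y=\operatorname{Sh}_b(Y)$. If such a set is $(\rho+1)$-thin, then $\mathcal T(Y)$ is $\rho$-thin by (b). After $d$ applications we reach a $0$-thin set. $\square$

We say that $F$ is *$c$-Lipschitz along the flow* if $|F(\phi(x,t))-F(x)|\le ct$ for all $x\in\mathbf X$ and $0\le t<t^*(x)$.

**Proposition 4.3.** *Suppose that* (A3) *holds. Let $F_n:\mathbf X\to\mathbb R$ be uniformly bounded Borel functions that are $c$-Lipschitz along the flow. There is a subsequence such that, for almost every $x\in\mathbf X$ and every $j$, the functions*

$$
t\mapsto Q_{j0}F_n(\phi(x,t))
$$

*converge in the weak-star topology of $L^\infty([0,t^*(x)[)$.*

The content of the proposition is that one subsequence serves almost all flow lines.

*Proof.* It is enough to treat one $j$. Put $w_n=F_n\circ\psi_j$ on $O_j$. The map $\psi_j$ sends integral curves of $b_j$ to integral curves of $b$, so $w_n$ is $c$-Lipschitz along the former. Passing to a subsequence, assume that $w_n$ converges weak-star in $L^\infty(O_j)$.

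*Step 1: a compact double average.* Take $\zeta\in C_c^\infty(O_j)$ with $0\le\zeta\le1$, and put $f=\zeta b$ and $g=\zeta b_j$. On the bounded open set $\Omega=\{\zeta>0\}$ these fields are complete and bracket generating. For $\tau,s>0$ define bounded operators on $L^2(\Omega)$ by

$$
P_\tau w=\frac1\tau\int_0^\tau w\circ f_t\,dt,\qquad P'_sw=\frac1s\int_0^s w\circ g_t\,dt .
$$

Their adjoints are averages along the reversed flows, weighted by bounded Jacobians. Hence

$$
R=(P_\tau P'_s)^*P_\tau P'_s
$$

is given by a nonnegative Borel kernel of bounded total mass.

For a Borel set $Z$, the function $RI_Z$ vanishes outside $\operatorname{Sh}_g\operatorname{Sh}_f\operatorname{Sh}_g(Z)$. Apply Lemma 4.2(a) and (b) with $\psi$ the identity. If $Z$ is $(\rho+1)$-thin, this last set is $\rho$-thin. It follows that $R^dI_Z$ vanishes everywhere when $Z$ is null. In other words, $R^d(\cdot|x)$ has a Lebesgue density for every $x\in\Omega$.

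Let $v_n$ be uniformly bounded and converge weak-star to $0$. Then $R^dv_n\to0$ pointwise and boundedly, hence in $L^2(\Omega)$. The operator $R$ is self-adjoint and positive semidefinite, so the spectral theorem and Hölder's inequality give

$$
\|P_\tau P'_sv_n\|_2^2=\langle Rv_n,v_n\rangle\le\langle R^dv_n,v_n\rangle^{1/d}\,\|v_n\|_2^{2-2/d}\longrightarrow0 .
$$

Consequently $P_\tau P'_sw_n$ converges in $L^2(\Omega)$.

*Step 2: removing the inner average.* We have $|w_n-P'_sw_n|\le cs$ everywhere on $\Omega$. Therefore

$$
\limsup_{n,n'\to\infty}\|P_\tau w_n-P_\tau w_{n'}\|_2\le2cs\,\operatorname{Leb}(\Omega)^{1/2}.
$$

Letting $s\downarrow0$ shows that $P_\tau w_n$ converges in $L^2(\Omega)$.

*Step 3: individual flow lines.* Choose countably many functions $\zeta$ such that each compact subset of $O_j$ lies in one of the sets $\{\zeta=1\}$. Extract a diagonal subsequence along which $P_\tau w_n$ converges almost everywhere, for each of these $\zeta$ and each rational $\tau>0$. We obtain a Borel null set $Z\subset O_j$ such that, for $y\in O_j\setminus Z$, the integrals

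$$
\int_0^\tau w_n(\phi(y,t))\,dt
$$

converge whenever $\phi(y,[0,\tau])\subset O_j$. Irrational $\tau$ are included because the $w_n$ are uniformly bounded.

Let $x$ lie outside the null set $\operatorname{Sh}_b(Z)$, and put

$$
J=\{t\in\,]0,t^*(x)[\ :\ \phi(x,t)\in O_j\}.
$$

Given a compact interval in $J$, there is an earlier time $t_0$ in the same component of $J$ with $\phi(x,t_0)\notin Z$. Hence the integrals of $w_n(\phi(x,\cdot))$ over that interval converge. Indicators of such intervals span a dense subspace of $L^1(J)$, and $Q_{j0}F_n(\phi(x,\cdot))$ vanishes almost everywhere outside $J$. This proves the result. $\square$

## 5. The unconstrained game and the dynamic programming approach

In this section we solve the BHJ system

$$
\mathcal XV(x)-\alpha V(x)+\sum_{j=1}^m h_j\big(x,\theta,\Delta_jV(x)\big)=0,\qquad x\in\mathbf X,\tag{3}
$$

$$
V(z)=g^\theta(z)+QV(z),\qquad z\in\partial\mathbf X,\tag{4}
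$$

where $\Delta_jV=(Q_{jr}V-V)_{0\le r\le\ell}$. We keep the parameter $\theta$ so that the same construction serves in section 6. Assumptions A, B, and C are in force in Lemmas 5.1–5.3, which study the system along one flow line with the post-jump values frozen.

Let $\mathbf W$ be the set of $\mathbf V$-valued elements of $L^\infty(\nu;\mathbb R^{N'})$, with the weak-star topology. It is convex, compact, and metrizable. By domination, the maps $W\mapsto Q_{jr}W(x)$ for $r\ge1$ and $W\mapsto QW(z)$ are continuous on $\mathbf W$, for every $x$ and $z$.

Given $(W,\theta)\in\mathbf W\times\Theta$, define for $y\in\mathbf V^m$ and $v\in\mathbf V$

$$
G(x,y,v)=\sum_{j=1}^m h_j\big(x,\theta,(y_j-v,\ Q_{j1}W(x)-v,\dots,Q_{j\ell}W(x)-v)\big).\tag{5}
$$

Fix $x\in\mathbf X$. An *input* is a family $\mu=(\mu_1,\dots,\mu_m)$ of stochastic kernels on $\mathbf V$ given $[0,t^*(x)[$. We write $\mu^n\to\mu$ if each component converges as a Young measure. This means that

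$$
\iint F(t,y)\,\mu_j^n(dy|t)\,dt\to\iint F(t,y)\,\mu_j(dy|t)\,dt
$$

whenever $F$ is measurable in $t$, continuous in $y$, and $\sup_y|F(\cdot,y)|$ is integrable. Since $\mathbf V$ is compact, every sequence of inputs has a convergent subsequence [4].

Put

$$
G_\mu(t,v)=\int G(\phi(x,t),y,v)\,\mu_1(dy_1|t)\cdots\mu_m(dy_m|t),
$$

and let $\Pi$ be the coordinatewise projection onto $\mathbf V$. The *line problem* is to find a locally absolutely continuous $v:[0,t^*(x)[\,\to\mathbf V$ such that

$$
\dot v(t)=\alpha v(t)-G_\mu(t,v(t))\quad\text{for almost every }t,\tag{6}
$$

and, if $t^*(x)<\infty$,

$$
v(t^*(x)-)=\Pi\big(g^\theta(z)+QW(z)\big),\qquad z=\phi(x,t^*(x)).\tag{7}
$$

Every solution is Lipschitz with constant $K_2=\alpha M+K_1+2MK$.

**Lemma 5.1.** *The line problem has exactly one solution. For fixed $x$, its initial value $v(0)$ is a sequentially continuous function of $(\mu,W,\theta)$.*

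*Proof. Existence.* The function $G_\mu$ is bounded, measurable in $t$, and uniformly Lipschitz in $v$. If $v^\kappa=M$, the $\kappa$th components of all the differences in (5) are nonpositive, so $G_\mu^\kappa(t,v)\le K_1\le\alpha M$. The symmetric inequality holds if $v^\kappa=-M$.

Solve $\dot v=\alpha v-G_\mu(t,\Pi v)$ backward from a terminal value in $\mathbf V$. A component exceeding $M$ at some time would increase from then on, which contradicts the terminal condition. The same holds for a component below $-M$. Hence the solution stays in $\mathbf V$. This settles the case $t^*(x)<\infty$. If $t^*(x)=\infty$, prescribe the value $0$ at time $n$, let $n\to\infty$, and apply the Arzelà–Ascoli theorem.

*Uniqueness.* Let $\delta$ be the difference of two solutions. Under (C1), Gronwall's lemma gives $\delta=0$. In the other two cases it suffices, by the same lemma, to show that $\delta(t)=0$ for large $t$.

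Under (C2), let $k$ be the remaining player. For large $t$, (B1) shows that the equilibrium actions depend on $v$ only through $v^k$. The component $G^k$ is a minimum of nonincreasing affine functions of $v^k$. For $\kappa\ne k$, the component $G^\kappa$ depends on $v$ only through $(v^k,v^\kappa)$ and is nonincreasing in $v^\kappa$. These properties pass to $G_\mu$. Thus

$$
\frac d{dt}|\delta^k|\ge\alpha|\delta^k|
$$

for almost all large $t$. Since $\delta$ is bounded, $\delta^k$ vanishes for large $t$. The same argument then applies to every other component.

Under (C3), take $v,w\in\mathbf V$ with $v^\kappa-w^\kappa=|v-w|$. At the state $x'=\phi(x,t)$, (B2) gives

$$
G^\kappa(x',y,v)-G^\kappa(x',y,w)\le\Big(mL(1+2M)-\inf_a\lambda(x',a)\Big)|v-w| .
$$

For large $t$ the factor on the right is at most some $\alpha'<\alpha$, and the inequality passes to $G_\mu$. Differentiating a component that attains the maximum norm gives $\frac d{dt}|\delta|\ge(\alpha-\alpha')|\delta|$ for almost all large $t$. Again $\delta$ vanishes for large $t$.

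*Continuity.* Let $(\mu^n,W_n,\theta_n)\to(\mu,W,\theta)$, with solutions $v_n$. Write $G_n$ for the function (5) associated with $(W_n,\theta_n)$. Every subsequence has a further subsequence along which $v_n$ converges to some $v$, uniformly on bounded time sets.

For each $t$, the function $h_j(\phi(x,t),\cdot,\cdot)$ is uniformly continuous. Hence

$$
\sup_{y\in\mathbf V^m}\big|G_n(\phi(x,t),y,v_n(t))-G(\phi(x,t),y,v(t))\big|\to0,
$$

and these quantities are uniformly bounded. Each summand in (5) involves only one $y_j$. The separate convergence of the $\mu_j^n$ therefore gives

$$
\int_0^tG_{\mu^n}(s,v(s))\,ds\to\int_0^tG_\mu(s,v(s))\,ds .
$$

It follows that $v$ satisfies (6). The terminal values in (7) converge as well. By uniqueness, $v$ is the solution for $(\mu,W,\theta)$, so the whole sequence converges. $\square$

The last step is the reason for separating the channels. Proposition 4.3 controls the oscillations produced by each jump map, but says nothing about their joint distribution.

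For a Borel map $V:\mathbf X\to\mathbf V$, let $\Phi_{W,\theta}V(x)$ be the initial value of the solution of the line problem with input

$$
\mu_j(\cdot|t)=\delta_{Q_{j0}V(\phi(x,t))}.\tag{8}
$$

Let $\mathbf L$ be the set of Borel maps $\mathbf X\to\mathbf V$ that are $K_2$-Lipschitz along the flow.

**Lemma 5.2.**

(a) *We have $\Phi_{W,\theta}V\in\mathbf L$, and $t\mapsto\Phi_{W,\theta}V(\phi(x,t))$ solves the line problem at $x$ with input* (8).

(b) *Suppose that $V_n\to V$ almost everywhere and $(W_n,\theta_n)\to(W,\theta)$. Then*

$$
\Phi_{W_n,\theta_n}V_n\to\Phi_{W,\theta}V\ \text{ almost everywhere},\qquad
\Phi_{W_n,\theta_n}^{d+1}V_n\to\Phi_{W,\theta}^{d+1}V\ \text{ everywhere}.
$$

*In particular, changing $V$ on a null set changes $\Phi_{W,\theta}V$ only on a null set and does not change $\Phi_{W,\theta}^{d+1}V$ at any point.*

*Proof.* (a) Solve (6) on $[0,t^*(x)\wedge n]$, with terminal value (7) if $t^*(x)\le n$ and $0$ otherwise. Picard iteration shows that the initial value is Borel in $x$. By compactness and uniqueness, it converges to $\Phi_{W,\theta}V(x)$ as $n\to\infty$. A time shift of the solution at $x$ solves the line problem at $\phi(x,t)$, so uniqueness gives the remaining assertions.

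(b) Suppose that $V_n\to V$ outside a Borel set $Z$, and let $x\notin\mathcal T(Z)$. For almost every $t$, the point $\phi(x,t)$ lies in none of the sets $\psi_j^{-1}(Z)$. Hence the inputs (8) converge, and Lemma 5.1 gives

$$
\Phi_{W_n,\theta_n}V_n(x)\to\Phi_{W,\theta}V(x).
$$

Iterate this observation and apply Lemma 4.2(c). For the last assertion, take constant sequences. $\square$

Fix a probability measure $\eta$ on $\mathbf X$ equivalent to Lebesgue measure, and write $L^1=L^1(\eta;\mathbb R^{N'})$.

**Lemma 5.3.** *The set $\{\Phi_{W,\theta}V:\ V\in\mathbf L,\ W\in\mathbf W,\ \theta\in\Theta\}$ is relatively compact in $L^1$.*

*Proof.* Take a sequence $(V_n,W_n,\theta_n)$. We may assume that $(W_n,\theta_n)$ converges. For every nonconstant monomial $P$ on $\mathbb R^{N'}$, the functions $P\circ V_n$ satisfy the hypotheses of Proposition 4.3, and

$$
P(Q_{j0}V_n)=Q_{j0}(P\circ V_n).
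$$

A diagonal argument gives a subsequence with the following property: for almost every $x$, the functions $P(Q_{j0}V_n(\phi(x,\cdot)))$ converge weak-star for all $P$ and all $j$.

Fix such an $x$. Any two limit points of the inputs (8) have the same moments for almost every $t$. Moments determine probability measures on $\mathbf V$, so the inputs converge. By Lemma 5.1, $\Phi_{W_n,\theta_n}V_n(x)$ converges. Bounded convergence completes the proof. $\square$

We can now solve the BHJ system. The map $\Upsilon$ below is used only in the constrained case.

**Theorem 5.4.** *Suppose that Assumptions* A, B, *and* C *hold. Let $x_0\in\mathbf X$, and let $\Upsilon:\Theta\times\mathbf V\to\Theta$ be continuous. There exist $\theta\in\Theta$ and a $\mathbf V$-valued function $V$, with components in $\mathbb A$, that satisfy* (3) *and* (4) *at every point, together with*

$$
\theta=\Upsilon(\theta,V(x_0)).
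$$

*Moreover, the nonrandomized stationary profile $\widehat u$ defined by*

$$
\widehat a_j(x)=e_j(x,\theta,\Delta_jV(x))\tag{9}
$$

*satisfies, for all $x\in\mathbf X$, all $k\le N$, and all admissible $w^k$,*

$$
V(x)=\mathcal J(\widehat u,x;C^\theta,g^\theta),\qquad
V^k(x)\le\mathcal J\big((w^k,\widehat u^{-k}),x;C^{\theta,k},g^{\theta,k}\big).\tag{10}
$$

*Proof. Step 1: a fixed point.* The image of $\mathbf L$ in $L^1$ is convex. It is also closed: if $V_n\in\mathbf L$ converge almost everywhere, their componentwise upper limit belongs to $\mathbf L$. Let $\mathbf L_0$ be the closed convex hull of the set in Lemma 5.3. It is compact, and each of its elements has a representative in $\mathbf L$.

On $\mathbf L_0\times\mathbf W\times\Theta$ consider the map

$$
(U,W,\theta)\longmapsto\Big(\Phi_{W,\theta}U,\ \ \Phi_{W,\theta}^{d+1}U,\ \ \Upsilon\big(\theta,\Phi_{W,\theta}^{d+1}U(x_0)\big)\Big).
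$$

By Lemma 5.2(b), the function $\Phi_{W,\theta}^{d+1}U$ is defined at every point, independently of the representative of $U$. It therefore defines an element of $\mathbf W$, even if $\nu$ is singular, and it can be evaluated at $x_0$. The same lemma, applied to almost everywhere convergent subsequences, shows that the map is continuous. It sends a nonempty compact convex subset of a locally convex space into itself. By the Schauder–Tychonoff theorem it has a fixed point $(U,W,\theta)$.

Put $V=\Phi_{W,\theta}^{d+1}U$. Since $\Phi_{W,\theta}U=U$ almost everywhere, Lemma 5.2(b) gives

$$
\Phi_{W,\theta}V=\Phi_{W,\theta}^{d+1}(\Phi_{W,\theta}U)=V\quad\text{everywhere on }\mathbf X.
$$

We also have $W=V$ $\nu$-almost everywhere and $\theta=\Upsilon(\theta,V(x_0))$.

Extend $V$ to $\partial\mathbf X$ by $V=\Pi(g^\theta+QV)$. By Lemma 5.2(a), its components belong to $\mathbb A$, and we may take $\mathcal XV=\alpha V-\sum_jh_j(\cdot,\theta,\Delta_jV)$. This is (3).

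*Step 2: the projection is inactive.* Equations (3) and (9) give

$$
\alpha V(x)-\mathcal XV(x)-qV(x,\widehat a(x))=C^\theta(x,\widehat a(x)).
$$

Put $\widetilde g=V-QV$ on $\partial\mathbf X$. Since $QV$ takes values in $\mathbf V$ and $\Pi$ is nonexpansive, $|\widetilde g|\le|g^\theta|\le K_1$. By (1),

$$
V(x)=\mathcal J(\widehat u,x;C^\theta,\widetilde g),
$$

so $|V|\le K_1M_0$ on $\mathbf X$. Hence $|g^\theta+QV|\le M$, and therefore $\widetilde g=g^\theta$. This proves (4) and the equality in (10).

*Step 3: deviations.* Summing the one-shot equilibrium inequalities over the channels gives, for every feasible $a^k$,

$$
\alpha V^k(x)-\mathcal XV^k(x)-qV^k\big(x,(a^k,\widehat a^{-k}(x))\big)\le C^{\theta,k}\big(x,(a^k,\widehat a^{-k}(x))\big).
$$

Apply (1) to $V^k$ under the profile $(w^k,\widehat u^{-k})$ and use (4). This gives the inequality in (10). $\square$

The main result follows.

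**Theorem 5.5.** *Let $p=0$, and suppose that Assumptions* A, B, *and* C *hold. Then the game has a Markov perfect equilibrium in nonrandomized stationary strategies, and its vector of costs solves* (3) *and* (4).

*Proof.* Here $\Theta$ is a single point, $C^{\theta,k}=C_0^k$, and $g^{\theta,k}=g_0^k$. By (10),

$$
\mathcal V_0^k(\widehat u,x)=V^k(x)\le\mathcal V_0^k((w^k,\widehat u^{-k}),x)
$$

for every $x$, $k$, and $w^k$. $\square$

With finitely many actions, Assumption B usually fails because of ties. A perturbation gives approximate equilibria uniformly in the initial state.

**Corollary 5.6.** *Let $p=0$. Suppose that Assumption* A *holds and that every $x$ satisfies* (C1) *or* (C2). *Suppose also that all $\mathbf A_j^k(x)$ are subsets of one finite set, and that each $\lambda_{jr}$ and $c_{0j}^k$ is a sum of $N$ bounded Borel functions, each depending on the state and on one player's action. Then, for every $\varepsilon>0$, there is a Markov perfect $\varepsilon$-equilibrium in randomized stationary strategies.*

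*Proof.* Replace each action set by its simplex of probability vectors, and replace the intensities and costs by their expectations. Add $(\alpha\varepsilon/m)\|a_j^k\|_2^2$ to $c_{0j}^k$. By Remark 3.3 and Theorem 5.5, the new game has a nonrandomized Markov perfect equilibrium. It defines a randomized stationary profile of the original game.

Through its marginals on the channels, every deviation in the original game defines a deviation in the new game with the same law of the state process. The added discounted cost always lies in $[0,\varepsilon]$. The result follows. $\square$

## 6. The constrained game and the Lagrangian approach

We now choose $\Upsilon$ so that the multipliers in Theorem 5.4 enforce the constraints. The last $Np$ components of $V$ record the constraint costs. We denote them by $V_i^k$.

**Theorem 6.1.** *Let $p\ge1$, and suppose that Assumptions* A, S, B, *and* C *hold. Then the game with initial state $x_0$ has a constrained Nash equilibrium in nonrandomized stationary strategies.*

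*Proof.* Let $\Upsilon_i^k(\theta,v)$ be the projection of $\theta_i^k+v_i^k-B_i^k$ onto $[0,\bar\theta]$. Take $\theta$, $V$, and $\widehat u$ from Theorem 5.4. By (10), $V_i^k(x_0)=\mathcal V_i^k(\widehat u,x_0)$. Put

$$
s_i^k=\mathcal V_i^k(\widehat u,x_0)-B_i^k .
$$

The identity $\theta=\Upsilon(\theta,V(x_0))$ implies

$$
\theta_i^k>0\ \Rightarrow\ s_i^k\ge0,\qquad\theta_i^k<\bar\theta\ \Rightarrow\ s_i^k\le0 .\tag{11}
$$

In particular, $\theta_i^ks_i^k\ge0$. For any profile $u=(w^k,\widehat u^{-k})$, (10) therefore gives

$$
\mathcal V_0^k(\widehat u,x_0)\le\mathcal V_0^k(\widehat u,x_0)+\sum_{i=1}^p\theta_i^ks_i^k\le\mathcal V_0^k(u,x_0)+\sum_{i=1}^p\theta_i^k\big(\mathcal V_i^k(u,x_0)-B_i^k\big).\tag{12}
$$

Choose $w^k$ from Assumption S. Since $|\mathcal V_0^k|\le K_0M_0$, (12) yields

$$
\sigma\sum_{i=1}^p\theta_i^k\le2K_0M_0 .
$$

Thus every $\theta_i^k$ is smaller than $\bar\theta$, and (11) shows that $\widehat u$ is feasible for every player. Finally, if $u$ is feasible for player $k$, the last sum in (12) is nonpositive. Hence $\mathcal V_0^k(\widehat u,x_0)\le\mathcal V_0^k(u,x_0)$. $\square$

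## 7. Examples

**Example 7.1 (a contest for control of a linear system).** Let $\mathbf X=\mathbb R^d\times\{1,2\}$. In mode $e$, player $e$ is in office and the state follows $\dot y=Ay+v_e$. The other player chooses an effort $a\in[0,1]$ at cost rate $a^2$ and takes office with intensity $\beta_0(x)+\beta_1(x)a$. Each player also pays a running cost that depends on the state. These costs and the nonnegative functions $\beta_0,\beta_1$ are arbitrary bounded Borel functions.

Suppose that $(A,v_1-v_2)$ is controllable. Remarks 3.3 and 3.4 give Assumptions B and (A3). Condition (A2) is void and (C2) holds. By Theorem 5.5, a nonrandomized Markov perfect equilibrium exists for every $\alpha>0$ and in every dimension.

**Example 7.2 (the bracket condition cannot be dropped).** This example uses an ergodic obstruction in the spirit of [16]. Let

$$
\mathbf X=\,]0,1[\,\times\{1,2\},\qquad b=0,\qquad\alpha=200,
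$$

and put $\tau(y)=2y\bmod1$. There is one channel, with $\ell=0$ and jump map

$$
\psi(y,e)=(\tau(y),3-e),\qquad y\ne1/2 .
$$

In mode $e$ only player $e$ acts. This player chooses $a\in[-1,1]$ and pays $a^2/2-a\cos2\pi y$ per unit time, and the jump intensity on the domain of $\psi$ is $1+a$. The other player $k$ pays $800\,s_k\,a$, where $s_1=1$ and $s_2=-1$. Boundary costs are zero and the boundary kernel is uniform on $\mathbf X$.

Conditions (A1), (A2), and (C2) hold, and Assumption B holds by Remark 3.3. We claim that *there is no Markov perfect $\varepsilon$-equilibrium for $\varepsilon=10^{-5}$, even in randomized strategies.*

Suppose there is one. Let $V^k$ be its costs and $\bar a(x)$ its mean action, so that $|V^k|\le4$. Consider only states $x=(y,e)$ with $y$ irrational. Conditioning on the first jump gives

$$
|V^e(x)|\le\frac{3/2+8}{200},\qquad\big|V^e(\psi x)-4s_e\bar a(\psi x)\big|\le\frac{16}{200}.
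$$

Hence $D=V^e(\psi x)-V^e(x)$ satisfies $|D-4s_e\bar a(\psi x)|<0.13$.

Put $f(a)=a^2/2-a\cos2\pi y+(1+a)D$. Its minimizer on $[-1,1]$ is $a^*=[\cos2\pi y-D]$, where $[\,\cdot\,]$ denotes projection onto $[-1,1]$. The mean of $f$ under the equilibrium action is $\alpha V^e(x)$. Playing $a^*$ until the first jump therefore gains

$$
\frac{\alpha V^e(x)-f(a^*)}{\alpha+1+a^*}\ \ge\ \frac{(\bar a(x)-a^*)^2}{404}.
$$

This gain is at most $\varepsilon$, so $|\bar a(x)-a^*|<0.07$. We conclude that

$$
\Big|\bar a(x)-\big[\cos2\pi y-4s_e\bar a(\psi x)\big]\Big|<\frac15 .\tag{13}
$$

Let $S=\{x:|\bar a(x)|\ge1/2\}$. If $\psi x\in S$, then (13) shows that $x\in S$ and

$$
\operatorname{sign}\bar a(x)=-s_e\operatorname{sign}\bar a(\psi x).\tag{14}
$$

For $y<1/2$, the states $(y,1)$ and $(y+1/2,1)$ have the same image under $\psi$ and opposite cosine terms. If $|\cos2\pi y|\ge3/4$, then (13) places at least one of them in $S$. Thus $S_1=\{y:(y,1)\in S\}$ has positive measure, and $\tau^{-2}(S_1)\subset S_1$. Since $\tau^2$ preserves Lebesgue measure and is ergodic, $S_1$ has full measure.

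Applying (14) twice shows that $\chi(y)=\operatorname{sign}\bar a(y,1)\in\{-1,1\}$ satisfies $\chi=-\chi\circ\tau^2$ almost everywhere. Then $\chi$ is invariant under the ergodic map $\tau^4$, so it is constant almost everywhere. This contradicts $\chi=-\chi\circ\tau^2$ and proves the claim.

Now keep all the data but replace $b=0$ by a constant $\omega\ne0$, however small. Conditions (A3) and (C1) then hold, and (A2) holds with $\varepsilon_1=1/(2|\omega|)$ and $\varepsilon_2=1/2$. By Theorem 5.5, the game has an exact Markov perfect equilibrium in nonrandomized strategies.
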